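# The Label Complexity of Online Linear Regression with Arbitrary Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear regression when the responses are arbitrary and are only seen on request. With all labels, the Widrow-Hoff rule stays within a factor $1+\varepsilon$ of the best regularized linear predictor. We show that the same bound holds in expectation with $\Gamma/\log(1+\varepsilon)$ labels, where $\Gamma=O(d\log T)$ is the log-determinant of the features. We also prove lower bounds valid on every feature sequence. They match the leading constant for every $\varepsilon$ against adaptive adversaries, and for small $\varepsilon$ against oblivious ones. As an application, we determine the label complexity of online active least squares, including its leading constant.

## 1. Introduction

In online linear regression, a forecaster repeatedly receives features $x_t\in\mathbb R^d$, predicts a response, and is then told the true response $y_t$. The classical guarantees need no statistical model: whatever the responses, the forecaster does almost as well as the best linear predictor in hindsight. They do require all $T$ responses. Yet features are often free, while each response, or *label*, costs a measurement or a simulation.

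This raises a basic question: how many labels do these guarantees need? Two answers are available. Label-efficient prediction allows arbitrary responses, but its regret with $n$ labels is of order at least $T/n$, even when a linear predictor fits well. Selective sampling can use very few labels, but it assumes that the linear model is correct. Section 2 reviews both.

We answer the question without any assumption on the responses. The answer involves two spectral quantities of the features, the log-determinant $\Gamma$ and the effective dimension $d_\lambda\le d$.

In Section 3 we introduce SampledVAW, a variant of the Vovk-Azoury-Warmuth (VAW) forecaster. It attains the relative loss bound of the Widrow-Hoff rule, with unchanged constants, from $\Gamma/\log(1+\varepsilon)$ labels in expectation. Against an adaptive adversary this count is asymptotically optimal on every feature sequence with $\Gamma\gg d_\lambda$, even among forecasters that know the sequence beforehand.

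In Section 4 we turn to oblivious adversaries. A second algorithm, ImputedVAW, chooses its queries from the features alone and satisfies an exact loss identity. With a matching lower bound, it identifies the label complexity for small $\varepsilon$ as $(\Gamma-d_\lambda)/\varepsilon$. This also covers kernels for which $\Gamma$ and $d_\lambda$ are comparable.

In Section 5 we treat the online active regression problem of Chen, Li and Sun (2022) for the square loss. We remove the extra logarithmic factors from their upper bound and show that the resulting bound is optimal. Proofs are given in the appendix.

**Notations.** We write $[T]=\{1,\dots,T\}$, $\|x\|$ for the Euclidean norm, $\|x\|_A^2=x^\top Ax$, $\preceq$ for the Loewner order and $M^\dagger$ for the pseudo-inverse. Logarithms are natural. The *cyclic features* are the canonical basis vectors $\mathbf e_1,\dots,\mathbf e_d,\mathbf e_1,\dots$ repeated in this order.

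## 2. Problem Statement

### 2.1. Label-Efficient Online Linear Regression

Fix features $x_1,\dots,x_T\in\mathbb R^d$. Round $t$ proceeds as follows.

1. The adversary sets a hidden label $y_t\in\mathbb R$, and $x_t$ is revealed.
2. The forecaster, which may randomize, outputs a prediction $\hat y_t$ and a decision $Z_t\in\{0,1\}$.
3. It incurs the loss $(\hat y_t-y_t)^2$, and it sees $y_t$ only if $Z_t=1$.

An *oblivious* adversary is a fixed sequence of labels. An *adaptive* adversary chooses $y_t$ as a function of $(\hat y_s,Z_s)_{s<t}$. When $x_t=0$, predicting $0$ without a query matches every linear predictor, so we assume $x_t\ne0$.

The number of labels is $N=\sum_tZ_t$, and the total loss is $\hat L_T=\sum_t(\hat y_t-y_t)^2$. For $\lambda>0$ let
$$L_t(\theta)=\sum_{s\le t}(x_s^\top\theta-y_s)^2,\qquad L_t^\lambda(\theta)=L_t(\theta)+\lambda\|\theta\|^2,\qquad L_t^*=\min_\theta L^\lambda_t(\theta).$$
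Given $\varepsilon>0$, a forecaster is *$\varepsilon$-competitive* if, for every adversary and every $\theta\in\mathbb R^d$,
$$\mathbb E\,\hat L_T\le(1+\varepsilon)\,\mathbb E\,L_T^\lambda(\theta).\tag{1}$$
The competitor $\theta$ is fixed outside the expectation. Against an oblivious adversary, (1) says that $\mathbb E\hat L_T\le(1+\varepsilon)L_T^*$.

The *label complexity* of the feature sequence is the infimum, over $\varepsilon$-competitive forecasters, of the supremum of $\mathbb EN$ over adversaries. We denote it by $N_{\rm ob}$ or $N_{\rm ad}$ according to the type of adversary. In this definition the forecaster may know all the features in advance, which only strengthens our lower bounds.

Let $M_t=\sum_{s\le t}x_sx_s^\top$ and $A_t=\lambda I+M_t$. If $\mu_1\ge\dots\ge\mu_d$ are the eigenvalues of $M_T/\lambda$, we set
$$\Gamma=\log\det(A_T/\lambda)=\sum_j\log(1+\mu_j),\qquad d_\lambda=\sum_j\frac{\mu_j}{1+\mu_j}.$$
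Then $0<d_\lambda<\min\{d,\Gamma\}$. If $\|x_t\|\le\bar x$, then $\Gamma\le d\log(1+T\bar x^2/(d\lambda))$. We also use the online and final leverage scores
$$h_t=x_t^\top A_t^{-1}x_t,\qquad \tau_t=x_t^\top A_T^{-1}x_t\le h_t .$$

**Remark 2.1** (Range of the parameters). We establish (1) under the condition
$$\|x_t\|^2\le\varepsilon\lambda\quad\text{for all }t\in[T].\tag{2}$$
It is already necessary for $T=1$. The label $0$ forces $\hat y_1=0$, and any other label then gives the loss ratio $1+\|x_1\|^2/\lambda$. When (2) fails, our bounds carry the usual additive term of VAW.

**Remark 2.2** (Kernels). All our algorithms and the quantities $\Gamma,d_\lambda,h_t,\tau_t$ depend only on inner products between features. By restricting to the span of the features, the results stated in these terms hold in any Hilbert space.

### 2.2. Existing Algorithms and Results

With all labels and under (2), the Widrow-Hoff rule satisfies (1) (Cesa-Bianchi, Long and Warmuth, 1996). So does online ridge regression, by the identity of Zhdanov and Kalnishkan (2013). For arbitrary features and $|y_t|\le\bar y$, the VAW forecaster $\hat y_t=x_t^\top A_t^{-1}\sum_{s<t}x_sy_s$ satisfies $\hat L_T\le L_T^*+\bar y^2\Gamma$ (Vovk, 2001; Azoury and Warmuth, 2001).

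Label-efficient forecasters request labels uniformly at random (Cesa-Bianchi, Lugosi and Stoltz, 2005). Running VAW on such a subsample of expected size $n$ multiplies its regret bound by $T/n$. For classification, Cesa-Bianchi, Gentile and Zaniboni (2006) preserve worst-case mistake bounds with margin-based queries, but give no a priori bound on the number of labels.

Queries based on leverage scores appear in Strehl and Littman (2007), Cesa-Bianchi, Gentile and Orabona (2009) and Dekel, Gentile and Sridharan (2012). These works assume that the conditional mean of the label is linear.

For arbitrary labels, label complexity has mostly been studied for *estimating* the least squares solution. Offline, $\Theta(d/\varepsilon)$ labels are necessary and sufficient (Chen and Price, 2019). Later work treats unbiased estimators (Dereziński, Warmuth and Hsu, 2022), small oversampling (Dolbeault and Chkifa, 2023) and constraints (Gajjar et al., 2026).

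The closest work to ours is that of Chen, Li and Sun (2022), who estimate the solution online, building on the online row sampling of Cohen, Musco and Pachocki (2016). We compare with it in Section 5. It does not address the cumulative prediction loss, and we know of no earlier characterization of the number of labels needed for (1).

## 3. The SampledVAW Algorithm

### 3.1. Definition of SampledVAW

SampledVAW fits a ridge regression to the queried examples, with importance weights. It shrinks its prediction, as VAW does, when the current feature is too new.

> **Algorithm 1: SampledVAW**
>
> **Parameters:** $\lambda,\varepsilon>0$. **Initialization:** $B_0=\lambda I$, $b_0=0$.
>
> For $t\in[T]$:
> 1. Observe $x_t$ and compute $g_t=x_t^\top B_{t-1}^{-1}x_t$.
> 2. Set $p_t=\min\{1,g_t/\varepsilon\}$ and $\alpha_t=\min\{1,(1+\varepsilon)/(1+g_t)\}$.
> 3. Predict $\hat y_t=\alpha_t\,x_t^\top B_{t-1}^{-1}b_{t-1}$.
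> 4. Draw $Z_t\sim\mathrm{Bernoulli}(p_t)$.
> 5. Update $B_t=B_{t-1}+\frac{Z_t}{p_t}x_tx_t^\top$ and $b_t=b_{t-1}+\frac{Z_t}{p_t}x_ty_t$.

In the limit $\varepsilon\to0$ every label is queried and we recover VAW.

Sampling by leverage scores computed from the sample itself is due to Cohen, Musco and Pachocki (2016). Calandriello, Lazaric and Valko (2017) use it to speed up fully supervised kernel methods. Those analyses oversample by a logarithmic factor so that $B_t$ approximates $A_t$ spectrally. Ours needs no such approximation. It uses the fact that each query multiplies $\det B_t$ by at least $1+\varepsilon$, and that the same factor governs the loss ratio.

### 3.2. Implementation and Complexity

The matrix $B_t^{-1}$ changes only at queried rounds, by a rank-one update. A round therefore costs $O(d^2)$ operations. With a kernel, only the queried examples are stored, and a round costs $O(N^2)$ operations and $O(N)$ kernel evaluations. The algorithm needs neither $T$ nor a bound on the labels.

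### 3.3. Loss and Label Bounds for SampledVAW

**Theorem 3.1.** *Let $\lambda,\varepsilon>0$. For any features and any adaptive adversary, SampledVAW has the following properties.*

1. *We have $\mathbb E(1+\varepsilon)^N\le e^\Gamma$. In particular,*
$$\mathbb EN\le\frac{\Gamma}{\log(1+\varepsilon)},$$
*and $N\le(\Gamma+\log(1/\delta))/\log(1+\varepsilon)$ with probability at least $1-\delta$.*
2. *Under (2), it is $\varepsilon$-competitive.*
3. *If $|y_t|\le\bar y$, then even without (2) we have $\mathbb E\hat L_T\le(1+\varepsilon)\mathbb EL_T^\lambda(\theta)+\bar y^2\Gamma$ for all $\theta$.*

With a budget of $n\ge\Gamma$ labels one can take $\varepsilon$ of order $\Gamma/n$. Against an oblivious adversary, the excess over $L_T^*$ is then $O(\Gamma L_T^*/n+\bar y^2\Gamma)$. Uniform sampling gives $\bar y^2T$ in place of $L_T^*$.

### 3.4. Optimality of SampledVAW

The next theorem shows that the label count is optimal sequence by sequence.

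**Theorem 3.2.** *For every feature sequence and all $\lambda,\varepsilon>0$,*
$$N_{\rm ad}\ \ge\ \frac{1}{\log(1+\varepsilon)}\left(\Gamma-d_\lambda\Big(2+\log\frac{(1+\varepsilon)\Gamma}{d_\lambda}\Big)\right).$$

Consider any family of problems satisfying (2) in which $\varepsilon$ is bounded and $d_\lambda/\Gamma\to0$. In fixed dimension, the last condition just means $\Gamma\to\infty$. Theorems 3.1 and 3.2 give
$$N_{\rm ad}=(1+o(1))\,\frac{\Gamma}{\log(1+\varepsilon)}.$$

The conclusion survives if the labels are bounded and a large additive term is allowed.

**Corollary 3.3.** *Fix $d$, $\varepsilon>0$ and $\gamma\in(0,1)$. Consider the forecasters that guarantee*
$$\mathbb E\hat L_T\le(1+\varepsilon)\mathbb EL_T(\theta)+T^\gamma$$
*whenever $\|x_t\|\le1$, $|y_t|\le1$ and $\|\theta\|\le1$. Against adaptive adversaries, the smallest worst-case value of $\mathbb EN$ among them is*
$$(1+o(1))\,\frac{(1-\gamma)\,d\log T}{\log(1+\varepsilon)}\qquad(T\to\infty).$$
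*Against oblivious adversaries it is at least $(1-o(1))(1-\gamma)\,d\log(T)/\varepsilon$.*

## 4. The ImputedVAW Algorithm

From now on the adversary is oblivious.

### 4.1. Definition of ImputedVAW

Our second algorithm keeps all the features and fills in the missing labels. Let $p_t\in(0,1]$ be deterministic and let the $Z_t\sim\mathrm{Bernoulli}(p_t)$ be independent. Starting from $w_0=0$, define
$$\tilde y_t=x_t^\top w_{t-1}+\frac{Z_t}{p_t}\big(y_t-x_t^\top w_{t-1}\big),\qquad w_t=A_t^{-1}\sum_{s\le t}x_s\tilde y_s.\tag{3}$$
The pseudo-label $\tilde y_t$ is the augmented inverse-probability estimate of Robins, Rotnitzky and Zhao (1994). ImputedVAW predicts
$$\hat y_t=\min\{1,(1+\varepsilon)(1-h_t)\}\;x_t^\top w_{t-1}.$$
A round again costs $O(d^2)$ operations.

### 4.2. Loss and Label Bounds for ImputedVAW

The analysis rests on an exact identity. For $p_t\equiv1$ it reduces to that of Zhdanov and Kalnishkan (2013).

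**Proposition 4.1.** *For all features, labels and query probabilities,*
$$\sum_{t=1}^T\Big(1-\tau_t-\frac{h_t-\tau_t}{p_t}\Big)\,\mathbb E\big(y_t-x_t^\top w_{t-1}\big)^2=L_T^* .$$

We choose the probabilities so that the coefficients are at least $1/(1+\varepsilon)$ whenever possible.

**Theorem 4.2.** *Let $\beta=\varepsilon/(1+\varepsilon)$. Suppose that $p_t=1$ when $h_t\ge\beta$, and that $p_t\ge(h_t-\tau_t)/(\beta-\tau_t)$ otherwise. Then ImputedVAW satisfies items 2 and 3 of Theorem 3.1 against oblivious adversaries.*

*The online choice $p_t=\min\{1,h_t/\beta\}$ is admissible and gives $\mathbb EN\le(1+1/\varepsilon)\Gamma$.*

A forecaster that knows the features can compute the $\tau_t$ and use the smallest admissible probabilities. This is optimal to first order, even among forecasters whose queries depend on the labels they have seen.

**Theorem 4.3.** *For every feature sequence and all $\lambda,\varepsilon>0$,*
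$$N_{\rm ob}\ \ge\ \frac{\Gamma-d_\lambda}{\varepsilon}-d_\lambda .$$
*If (2) holds and $\bar\tau=\max_t\tau_t<\beta$, then*
$$N_{\rm ob}\ \le\ \frac{\Gamma-d_\lambda}{\beta-\bar\tau}.$$

Thus, under (2), we have $N_{\rm ob}=(1+o(1))(\Gamma-d_\lambda)/\varepsilon$ whenever $\varepsilon\to0$, $\bar\tau/\varepsilon\to0$ and $d_\lambda/\Gamma$ stays bounded away from $1$. This value does not depend on the order of the features.

**Example 4.4** (Polynomial spectrum). Let $\mu_j=Kj^{-a}$ with $a>1$, which is the decay of Sobolev kernels. Let $K\to\infty$ and $d/K^{1/a}\to\infty$. Comparing sums with integrals gives $\Gamma\sim K^{1/a}\pi/\sin(\pi/a)$ and $d_\lambda\sim\Gamma/a$. In the regime above, the label complexity is $(1+o(1))(1-1/a)\Gamma/\varepsilon$. Our online algorithms are asymptotically within a factor $a/(a-1)$ of it.

### 4.3. Multivariate Responses

Suppose now that round $t$ reveals a matrix $X_t\in\mathbb R^{n_t\times d}$. The forecaster must predict a vector $y_t\in\mathbb R^{n_t}$ by an element of the image of $X_t$. It may then request individual entries of $y_t$, at unit cost each. We define $\Gamma$ and $L^*$ from the list of all rows.

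With all labels, the MultiVAW forecaster of Hihat et al. (2024) predicts
$$\hat y_t^{\rm full}=X_t\Big(\lambda I+\sum_{s\le t}X_s^\top X_s\Big)^{-1}\sum_{s<t}X_s^\top y_s.\tag{4}$$
By their Theorem 3.1, $\sum_t\|\hat y^{\rm full}_t-y_t\|^2\le L^*+\bar y^2\Gamma$ when $\|y_t\|\le\bar y$.

We run (3) on the list of rows with the online probabilities of Theorem 4.2. We then define $\hat y_t$ by (4), with pseudo-labels in place of labels.

**Theorem 4.5.** *This forecaster requests at most $(1+1/\varepsilon)\Gamma$ entries in expectation. It satisfies*
$$\mathbb E\hat y_t=\hat y_t^{\rm full}\qquad\text{and}\qquad\sum_t\mathbb E\|\hat y_t-\hat y_t^{\rm full}\|^2\le\varepsilon L^*.$$
*If $\|y_t\|\le\bar y$, its expected loss is therefore at most $(1+\varepsilon)L^*+\bar y^2\Gamma$.*

For instance, a hierarchy of $n$ time series can be forecast coherently from a number of node readings that is logarithmic in $T$, instead of $nT$.

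## 5. Application: Online Active Regression

### 5.1. The Problem and Related Work

In online active regression, features arrive one at a time and each label must be requested on arrival or never. The goal is to maintain a vector $w_t$ that nearly minimizes the unregularized loss $L_t$. Assume that $x_1,\dots,x_d$ are linearly independent, and define the condition number by $\kappa^2=\lambda_{\max}(M_T)/\lambda_{\min}(M_d)$.

Chen, Li and Sun (2022, full version) obtain a $(1+\varepsilon)$-approximation from $\tilde O(\varepsilon^{-1}d\log(T\kappa))$ labels, where $\tilde O$ hides further logarithmic factors. Their result covers all $\ell_p$ losses with $p\in[1,2]$. For the square loss, the offline lower bound is $\Omega(d/\varepsilon)$. This leaves open whether the hidden factors are needed, and whether $\log\kappa$ must multiply $d/\varepsilon$.

### 5.2. Optimal Label Bounds

We use (3) with $\lambda=0$, replacing $A_t^{-1}$ by $M_t^\dagger$.

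**Theorem 5.1.** *Let $\varepsilon\in(0,1]$ and $p_t=\min\{1,x_t^\top M_t^\dagger x_t/\varepsilon\}$. For all labels and all $t$, the vector $w_t$ is an unbiased estimate of the minimum-norm least squares solution, and*
$$\mathbb EL_t(w_t)\le(1+\varepsilon)\min_\theta L_t(\theta).\tag{5}$$
*Moreover, $\mathbb EN\le d+\frac d\varepsilon\log\kappa^2$.*

By Markov's inequality, $L_t(w_t)\le(1+4\varepsilon)\min L_t$ with probability at least $3/4$ at any given time. Both forms of the guarantee are optimal.

**Theorem 5.2.** *Let $\varepsilon\le1/2000$ and $T=dn$ with $n\ge4/\varepsilon^2$. Take the cyclic features, for which $\kappa^2=n$, and consider any algorithm, possibly biased and with label-dependent queries.*

1. *If it satisfies (5) for all labels and all $t$, then the supremum of $\mathbb EN$ over label sequences is at least*
$$(1-7\varepsilon^{1/3})\,\frac d\varepsilon\,\log\frac{\varepsilon^2\kappa^2}{4}.$$
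2. *If, for all labels and each $t$, it satisfies $L_t(w_t)\le(1+\varepsilon)\min L_t$ with probability at least $3/4$, then this supremum is at least $10^{-4}\frac d\varepsilon\log(\varepsilon\kappa^2/4)$.*

Hence the minimax number of labels for (5) is $(1+o(1))\,2d\log(\kappa)/\varepsilon$ as $\varepsilon\to0$ with $\log(1/\varepsilon)=o(\log\kappa)$, uniformly in $d$.

## 6. Conclusion

The classical relative loss bounds of online linear regression can be obtained from logarithmically many labels, with no model for the responses. On each feature sequence, the number of labels required is governed by the spectrum of the Gram matrix. The same tools give the optimal label bound for online active least squares.

Two questions remain. For fixed $\varepsilon$ and oblivious adversaries, we locate the coefficient of $\Gamma$ only between $1/\varepsilon$ and $1/\log(1+\varepsilon)$, which differ by less than $1/2$. Also, our bounds on the prediction loss hold in expectation, and the cost of a high-probability guarantee is not known.

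## A. Auxiliary Results

### A.1. Rank-One Updates

The following facts are standard.

**Lemma A.1.** *Let $B\succ0$, $p>0$, $x\ne0$ and $g=x^\top B^{-1}x$. Then $\det(B+xx^\top/p)=(1+g/p)\det B$, and*
$$\min_\theta\Big\{\|\theta-w\|_B^2+\frac{(x^\top\theta-y)^2}{p}\Big\}=\frac{(y-x^\top w)^2}{p+g}.$$

*Proof.* The first claim is the matrix determinant lemma. For a given value of $z=x^\top(\theta-w)$, the smallest value of $\|\theta-w\|_B^2$ is $z^2/g$. Minimizing $z^2/g+(z-y+x^\top w)^2/p$ over $z$ gives the second claim. ∎

Let $w_t^*=A_t^{-1}\sum_{s\le t}x_sy_s$ be the minimizer of $L_t^\lambda$, and let $u_t=\sqrt{1-h_t}\,A_{t-1}^{-1}x_t$. The Sherman-Morrison formula gives
$$1+x_t^\top A_{t-1}^{-1}x_t=\frac1{1-h_t},\qquad u_tu_t^\top=A_{t-1}^{-1}-A_t^{-1}.\tag{6}$$
Lemma A.1 with $p=1$, together with $d_\lambda=\mathrm{Tr}(A_T^{-1}M_T)$, then gives
$$L_n^*=\sum_{t\le n}(1-h_t)(y_t-x_t^\top w_{t-1}^*)^2,\qquad\Gamma=\sum_t\log\frac1{1-h_t}\ge\sum_th_t,\qquad d_\lambda=\sum_t\tau_t.\tag{7}$$

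### A.2. The Variance of the Pseudo-Labels

For the recursion (3), define
$$\xi_t=A_t(w_t-w_t^*),\qquad R_t=\mathbb E(y_t-x_t^\top w_{t-1})^2,\qquad\nu_t=\Big(\frac1{p_t}-1\Big)R_t,$$
and let $Q_n=\sum_{t\le n}\mathbb E(u_t^\top\xi_{t-1})^2$.

**Lemma A.2.** *The sequence $(\xi_t)$ is a centered martingale, and for all $n\in[T]$,*
$$\sum_{t\le n}(1-h_t)R_t=L_n^*+Q_n,\qquad Q_n=\sum_{t\le n}\nu_t\big(h_t-x_t^\top A_n^{-1}x_t\big).\tag{8}$$
*If $a\in(0,1]$ and $p_t\ge\min\{1,h_t/a\}$ for all $t$, then*
$$\mathbb E\|w_n-w_n^*\|_{A_n}^2+(1-a)Q_n\le aL_n^*.\tag{9}$$

*Proof.* We have $\xi_t=\sum_{s\le t}x_s(\tilde y_s-y_s)$, where
$$\tilde y_s-y_s=(Z_s/p_s-1)(y_s-x_s^\top w_{s-1}).$$
These are martingale differences with variances $\nu_s$. Hence $\mathbb E\xi_t=0$ and $\mathbb E\xi_t\xi_t^\top=\sum_{s\le t}\nu_sx_sx_s^\top$.

Next, write
$$y_t-x_t^\top w_{t-1}=(y_t-x_t^\top w^*_{t-1})-x_t^\top A_{t-1}^{-1}\xi_{t-1}.$$
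The first term is deterministic and the second is centered, so
$$(1-h_t)R_t=(1-h_t)(y_t-x_t^\top w_{t-1}^*)^2+\mathbb E(u_t^\top\xi_{t-1})^2.$$
Summing and using (7) gives the first identity in (8). The second follows from (6):
$$Q_n=\sum_{s\le n}\nu_s\sum_{s<t\le n}(u_t^\top x_s)^2=\sum_{s\le n}\nu_s\,x_s^\top(A_s^{-1}-A_n^{-1})x_s.$$

Finally, $\mathbb E\|w_n-w_n^*\|_{A_n}^2=\mathbb E\,\xi_n^\top A_n^{-1}\xi_n=\sum_{t\le n}\nu_t\,x_t^\top A_n^{-1}x_t$. The assumption on $p_t$ gives
$$(1/p_t-1)h_t\le\max\{a-h_t,0\}\le a(1-h_t).$$
Therefore
$$\mathbb E\|w_n-w_n^*\|_{A_n}^2+Q_n=\sum_{t\le n}\nu_th_t\le a\sum_{t\le n}(1-h_t)R_t=a(L_n^*+Q_n),$$
which is (9). ∎

### A.3. Gaussian Adversaries

Like the lower bound of Vovk (2001), ours are Bayesian. What makes them tight is the choice of the noise levels.

Let $c>0$. Let $\vartheta\sim\mathcal N(0,cI/\lambda)$ and $\zeta_1,\dots,\zeta_T\sim\mathcal N(0,1)$ be independent of each other and of the forecaster's random seed. Set
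$$y_t=x_t^\top\vartheta+\sigma_t\zeta_t,$$
where $\sigma_t>0$ is a deterministic function of $Z_1,\dots,Z_{t-1}$. Define
$$P_t=\frac\lambda cI+\sum_{s\le t}\frac{Z_s}{\sigma_s^2}x_sx_s^\top,\qquad v_t=x_t^\top P_{t-1}^{-1}x_t,\qquad\vartheta'=(I-\lambda A_T^{-1})\vartheta,$$
and let $S=\mathbb E\sum_t\sigma_t^2$ and $V=\mathbb E\sum_tv_t$. Both are finite, since $(Z_t)$ takes finitely many values.

**Lemma A.3.** *If a forecaster satisfies $\mathbb E\hat L_T\le(1+\varepsilon)\mathbb EL_T^\lambda(\vartheta')+\omega$ on these labels, then*
$$V\le\varepsilon S+(1+\varepsilon)\,c\,d_\lambda+\omega.\tag{10}$$

*Proof.* Given the seed, the forecaster's decisions and the $\sigma_s$ are functions of the labels it has previously seen. As a function of $\vartheta$, the likelihood of its observations before round $t$ is thus proportional to
$$\prod_{s<t}\exp\big(-Z_s(y_s-x_s^\top\vartheta)^2/(2\sigma_s^2)\big).$$
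So the posterior of $\vartheta$ is Gaussian with covariance $P_{t-1}^{-1}$. The conditional variance of $y_t$ is $\sigma_t^2+v_t$, which gives $\mathbb E\hat L_T\ge S+V$.

On the other hand, $\zeta_t$ is centered and independent of $(\vartheta,\sigma_t)$. Diagonalizing $M_T$, we obtain
$$\mathbb EL_T^\lambda(\vartheta')=S+\mathbb E\big[\|\vartheta-\vartheta'\|_{M_T}^2+\lambda\|\vartheta'\|^2\big]=S+c\sum_j\frac{\mu_j+\mu_j^2}{(1+\mu_j)^2}=S+c\,d_\lambda.$$
Substituting both into the hypothesis gives (10). ∎

Conditionally on $\vartheta$ and $(\zeta_t)$, these labels come from an adaptive adversary, which is oblivious if the $\sigma_t$ are deterministic. The competitor $\vartheta'$ is then fixed. Hence an $\varepsilon$-competitive forecaster satisfies (10) with $\omega=0$. Its worst-case expected number of labels is at least the value of $\mathbb EN$ on these random labels.

## B. Proofs

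### B.1. Proof of Theorem 3.1

Let $\mathbb E_t$ denote expectation given $Z_1,\dots,Z_{t-1}$. These variables determine $y_t$, $g_t$, $p_t$ and $\alpha_t$. By definition,
$$1+\frac{g_t}{p_t}=1+\max\{\varepsilon,g_t\}=\frac{1+\varepsilon}{\alpha_t}.\tag{11}$$

*Labels.* If $\alpha_t<1$, then $p_t=1$ and so $Z_t=1$. Lemma A.1 and (11) therefore give
$$\det(B_T/\lambda)=(1+\varepsilon)^N\prod_t\alpha_t^{-1}.$$
The determinant of $B_t+\sum_{s>t}x_sx_s^\top$ is affine in $Z_t/p_t$, and $\mathbb E_t[Z_t/p_t]=1$. This determinant is thus a martingale in $t$, and
$$\mathbb E\det(B_T/\lambda)=\det(A_T/\lambda)=e^\Gamma.$$
Since $\alpha_t\le1$, we get $\mathbb E(1+\varepsilon)^N\le e^\Gamma$. Jensen's and Markov's inequalities give the rest of item 1. Jensen's inequality also gives
$$\mathbb E\sum_t(1-\alpha_t)\le\mathbb E\sum_t\log(1/\alpha_t)\le\Gamma.\tag{12}$$

*Loss.* Let
$$F_t(\theta)=\lambda\|\theta\|^2+\sum_{s\le t}\frac{Z_s}{p_s}(x_s^\top\theta-y_s)^2,\qquad r_t=y_t-x_t^\top B_{t-1}^{-1}b_{t-1}.$$
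By Lemma A.1, $\min F_t-\min F_{t-1}=Z_tr_t^2/(p_t+g_t)$. By (11), its conditional expectation is $\alpha_tr_t^2/(1+\varepsilon)$. For every fixed $\theta$ it follows that
$$\mathbb E\sum_t\alpha_tr_t^2=(1+\varepsilon)\,\mathbb E\min F_T\le(1+\varepsilon)\,\mathbb EF_T(\theta)=(1+\varepsilon)\,\mathbb EL_T^\lambda(\theta).$$
Since $y_t-\hat y_t=\alpha_tr_t+(1-\alpha_t)y_t$, convexity gives
$$(y_t-\hat y_t)^2\le\alpha_tr_t^2+(1-\alpha_t)y_t^2.\tag{13}$$
Under (2) we have $g_t\le\|x_t\|^2/\lambda\le\varepsilon$, so $\alpha_t=1$, which proves item 2. Item 3 follows from (12) and (13). ∎

### B.2. Proof of Theorem 3.2

Let $\eta>\varepsilon$. Use the adversary of Section A.3 with $c=1$ and $\sigma_t^2=v_t/\eta$. Then $S=V/\eta$, and (10) becomes
$$(1-\varepsilon/\eta)\,V\le(1+\varepsilon)d_\lambda+\omega.\tag{14}$$
Each query multiplies $\det P_t$ by $1+v_t/\sigma_t^2=1+\eta$. Thus $\det(P_T/\lambda)=(1+\eta)^N$.

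Let $\rho_1\ge\dots\ge\rho_d$ be the eigenvalues of $M_T^{1/2}P_T^{-1}M_T^{1/2}$. Since $P_T\succeq P_{t-1}\succeq\lambda I$, we have
$$\rho_j\le\mu_j,\qquad\sum_j\rho_j=\sum_tx_t^\top P_T^{-1}x_t\le\sum_tv_t.$$
Since $A_T\preceq P_T+M_T$, we also have
$$\Gamma-N\log(1+\eta)=\log\frac{\det A_T}{\det P_T}\le\sum_j\log(1+\rho_j).$$
For $\rho\ge0$ and $K\ge1$, two applications of $\log z\le z-1$ give
$$\log(1+\rho)\le\frac{\rho}{1+\rho}\big(1+\log(1+\rho)\big)\le\frac\rho{1+\rho}\log K+\frac\rho K.$$
Summing over $j$ and taking expectations, we obtain
$$\mathbb EN\,\log(1+\eta)\ge\Gamma-d_\lambda\log K-V/K.\tag{15}$$

Now let $a=d_\lambda/\Gamma\in(0,1)$ and define $\eta$ by $1+\varepsilon=(1+\eta)^{1-a}$. By concavity, $\varepsilon\le(1-a)\eta$. So (14) with $\omega=0$ gives $V\le Kd_\lambda$ for $K=(1+\varepsilon)/a$. Then (15) yields
$$\mathbb EN\,\log(1+\varepsilon)\ge(1-a)\big(\Gamma-d_\lambda(1+\log K)\big)\ge\Gamma-d_\lambda(2+\log K).\qquad∎$$

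### B.3. Proofs of Proposition 4.1 and Theorem 4.2

Take $n=T$ in (8) and substitute the second identity into the first:
$$L_T^*=\sum_t\Big(1-h_t-\Big(\frac1{p_t}-1\Big)(h_t-\tau_t)\Big)R_t=\sum_t\Big(1-\tau_t-\frac{h_t-\tau_t}{p_t}\Big)R_t.$$
This is Proposition 4.1.

For Theorem 4.2, let $\alpha_t=\min\{1,(1+\varepsilon)(1-h_t)\}$. If $h_t\ge\beta$, the coefficient of $R_t$ equals $1-h_t$. Otherwise it is at least $1-\beta=1/(1+\varepsilon)$. In both cases it is at least $\alpha_t/(1+\varepsilon)$, so $\sum_t\alpha_tR_t\le(1+\varepsilon)L_T^*$.

Applying (13) with $r_t=y_t-x_t^\top w_{t-1}$ gives
$$\mathbb E\hat L_T\le(1+\varepsilon)L_T^*+\sum_t(1-\alpha_t)y_t^2.$$
Under (2), formula (6) gives $1/(1-h_t)\le1+\varepsilon$, so $\alpha_t=1$. In general $1-\alpha_t\le h_t$, and $\sum_th_t\le\Gamma$. This proves both loss bounds.

Finally, $h_t/\beta\ge(h_t-\tau_t)/(\beta-\tau_t)$ when $\tau_t\le h_t<\beta$. So the online choice is admissible, and it gives $\mathbb EN\le\Gamma/\beta$. ∎

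### B.4. Proof of Theorem 4.3

*Upper bound.* Take $p_t=\min\{1,\delta+(h_t-\tau_t)/(\beta-\bar\tau)\}$ with $\delta>0$. If $h_t\ge\beta$, then $h_t-\tau_t\ge\beta-\bar\tau$ and $p_t=1$. So this choice is admissible in Theorem 4.2. By (7),
$$\mathbb EN\le T\delta+\frac{\Gamma-d_\lambda}{\beta-\bar\tau},$$
and we let $\delta\to0$.

*Lower bound.* Use the adversary of Section A.3 with $c=\varepsilon$ and the deterministic variances
$$\sigma_t^2=\log\frac1{1-h_t}-\tau_t>h_t-\tau_t\ge0.$$
By (7), $S=\Gamma-d_\lambda$.

We bound $V$ from below by a tangent inequality, as in optimal design (Pukelsheim, 2006). Expanding $\|P_{t-1}^{-1}x_t-\varepsilon u_t\|_{P_{t-1}}^2\ge0$ gives
$$v_t\ge2\varepsilon\,u_t^\top x_t-\varepsilon^2u_t^\top P_{t-1}u_t.$$
Write $1-h_t=e^{-z}$. By (6),
$$u_t^\top x_t=\frac{h_t}{\sqrt{1-h_t}}=2\sinh(z/2)\ge z,$$
so $\sum_tu_t^\top x_t\ge\Gamma$. Expanding $P_{t-1}$ and telescoping with (6), we get
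$$\sum_tu_t^\top P_{t-1}u_t=\frac\lambda\varepsilon\mathrm{Tr}(A_0^{-1}-A_T^{-1})+\sum_sZ_s\frac{h_s-\tau_s}{\sigma_s^2}\le\frac{d_\lambda}\varepsilon+N.$$
Hence $V\ge2\varepsilon\Gamma-\varepsilon d_\lambda-\varepsilon^2\mathbb EN$.

On the other hand, (10) reads $V\le\varepsilon(\Gamma-d_\lambda)+(1+\varepsilon)\varepsilon d_\lambda+\omega$. Combining the two gives
$$\mathbb EN\ge\frac{\Gamma-d_\lambda}\varepsilon-d_\lambda-\frac\omega{\varepsilon^2}.\tag{16}$$
The theorem is the case $\omega=0$. ∎

### B.5. Proof of Corollary 3.3

*Upper bound.* Run SampledVAW with $\lambda=T^\gamma/(1+\varepsilon)$. Condition (2) holds for large $T$, and $\Gamma\le(1-\gamma+o(1))\,d\log T$. Theorem 3.1 gives the claim.

*Lower bound.* Let $F$ be a forecaster with the stated guarantee. Take the cyclic features, $s=T^{\gamma/2}$ and $\lambda=T^\gamma\log^2T$. Then $\Gamma\ge(1-\gamma-o(1))\,d\log T$.

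Use the adversary of Section B.2 with a fixed $\eta>\varepsilon$, or that of Section B.4 in the oblivious case. In both cases $\sigma_t^2=O(1/\lambda)$ uniformly. So $s^2\sigma_t^2$ and the variances of the coordinates of $s\vartheta$ are $O(1/\log^2T)$. By Gaussian tail bounds, the variable $W=s\|\vartheta\|+\max_ts\sigma_t|\zeta_t|$ satisfies
$$\mathbb E\big[W^2\mathbf 1\{W>1\}\big]=o(1/T).$$

Let $\mathrm{clip}$ denote projection onto $[-1,1]$. Define a forecaster $F'$ that runs $F$ on the labels $\mathrm{clip}(sy_t)$, makes the same queries, and predicts $\mathrm{clip}(\hat y_t)/s$. Conditionally on $\vartheta$ and $(\zeta_t)$, we apply the guarantee of $F$ to the competitor $s\vartheta'$, replaced by $0$ if its norm exceeds $1$.

On $\{W\le1\}$, no label is clipped and the competitor is not replaced. Clipping the predictions can then only reduce the loss. On $\{W>1\}$, both $(\mathrm{clip}(\hat y_t)-sy_t)^2$ and the competitor's loss on the clipped label are at most $4W^2$ in each round. Therefore
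$$s^2\,\mathbb E\hat L_T(F')\le(1+\varepsilon)\,s^2\,\mathbb EL_T(\vartheta')+T^\gamma+o(1).$$
So for large $T$, $F'$ satisfies the hypothesis of Lemma A.3 with $\omega=2$.

In the oblivious case, (16) concludes. In the adaptive case, (14) gives $V=O(1)$, and (15) with $K=1$ gives $\mathbb EN\ge(\Gamma-O(1))/\log(1+\eta)$. Let $T\to\infty$ and then $\eta\downarrow\varepsilon$. ∎

### B.6. Proof of Theorem 4.5

Index the nonzero rows by $i$ and apply Section A.2 to this list. Discarding zero rows can only decrease $L^*$. The label bound is that of Theorem 4.2.

Let round $t$ consist of the rows $k<i\le l$. Then
$$\hat y_t-\hat y_t^{\rm full}=X_tA_l^{-1}\xi_k,$$
which is centered. Since $X_t^\top X_t=A_l-A_k$,
$$(A_k^{-1}-A_l^{-1})-A_l^{-1}X_t^\top X_tA_l^{-1}=(A_k^{-1}-A_l^{-1})A_k(A_k^{-1}-A_l^{-1})\succeq0.$$
By (6) and the martingale property,
$$\mathbb E\|\hat y_t-\hat y_t^{\rm full}\|^2\le\sum_{k<i\le l}\mathbb E(u_i^\top\xi_k)^2\le\sum_{k<i\le l}\mathbb E(u_i^\top\xi_{i-1})^2.$$
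Summing over the rounds gives the final value of $Q_n$. By (9) with $a=\beta$, it is at most $\frac{\beta}{1-\beta}L^*=\varepsilon L^*$. The loss bound follows from the bias-variance decomposition and the bound of Hihat et al. (2024) quoted after (4). ∎

### B.7. Proof of Theorem 5.1

Keep the stated probabilities and first run (3) with some $\lambda>0$. Since $x_t$ lies in the image of $M_t$, we have $h_t\le x_t^\top M_t^\dagger x_t$. So Lemma A.2 applies with $a=\varepsilon$. It gives $\mathbb Ew_t=w_t^*$ and
$$\mathbb EL_t(w_t)\le\mathbb EL_t^\lambda(w_t)=L_t^*+\mathbb E\|w_t-w_t^*\|_{A_t}^2\le(1+\varepsilon)L_t^*.$$

Now let $\lambda\to0$. For $s\le t$ we have $A_t^{-1}x_s\to M_t^\dagger x_s$. By induction on $t$, for each of the finitely many values of $(Z_s)$, the iterates converge to those of the algorithm with $\lambda=0$. Moreover, $L_t^*\to\min L_t$ and $w_t^*$ tends to the minimum-norm solution. This proves unbiasedness and (5).

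For $t>d$, formula (6) with $M_t$ in place of $A_t$ gives $x_t^\top M_t^{-1}x_t\le\log(\det M_t/\det M_{t-1})$. Hence
$$\mathbb EN\le d+\frac1\varepsilon\log\frac{\det M_T}{\det M_d}\le d+\frac d\varepsilon\log\kappa^2.\qquad∎$$

### B.8. Proof of Theorem 5.2

*Construction.* Fix $c>0$ and integers $n_0<\dots<n_J\le n$. Let $\ell_j=n_j-n_{j-1}$ and $f_j=\ell_j/n_j$. Phase $j$ consists of the rounds $dn_{j-1}<t\le dn_j$, and $N_j$ is the number of queries made in it. Let $\theta^{(j)}$ be the least squares solution at time $dn_j$. Its $i$-th coordinate is the average label of $\mathbf e_i$ up to that time.

The first $dn_0$ labels are zero. In phase $j$, a round with $x_t=\mathbf e_i$ has the label
$$y_t=\theta^{(j-1)}_i+s_j(m_{j,i}+\zeta_t),$$
where all the $m_{j,i}\sim\mathcal N(0,1/c)$ and $\zeta_t\sim\mathcal N(0,1)$ are independent. This random sequence does not depend on the algorithm.

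The expected loss of $\theta^{(j-1)}$ during phase $j$ is $s_j^2d\ell_j(1+1/c)$. Choose the constant $s_j>0$ so large that $\mathbb E\min L_{dn_{j-1}}\le s_j^2d\ell_j/c$. Then
$$\mathbb E\min L_{dn_j}\le s_j^2d\ell_j(1+2/c).\tag{17}$$

*The excess loss.* At time $dn_j$, the excess loss of the output $w$ is $\|z_j\|^2$, where $z_j=\sqrt{n_j}\,(w-\theta^{(j)})$. We have $\theta_i^{(j)}-\theta_i^{(j-1)}=s_jf_j\chi_i$, where $\chi_i$ is the average of the $\ell_j$ variables $m_{j,i}+\zeta_t$.

Condition on the seed, all labels of earlier phases, and the labels queried in phase $j$. Then $w$ is fixed and the $\chi_i$ are independent Gaussians. If $k$ labels of $\mathbf e_i$ were queried in the phase, the conditional variance of $\chi_i$ is
$$\frac1{\ell_j^2}\Big(\frac{(\ell_j-k)^2}{c+k}+\ell_j-k\Big)=\frac{(\ell_j-k)(\ell_j+c)}{\ell_j^2(c+k)}\ge\frac1{c+k}-\frac1{\ell_j}.$$
By convexity in $k$, the trace $V_j$ of the conditional covariance of $z_j$ satisfies
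$$V_j\ge s_j^2d\ell_j\Big(\frac{f_j}{c+N_j/d}-\frac1{n_j}\Big).\tag{18}$$

*Item 1.* Guarantee (5) gives $\mathbb EV_j\le\mathbb E\|z_j\|^2\le\varepsilon\,\mathbb E\min L_{dn_j}$. By (17), (18) and Jensen's inequality,
$$\frac{f_j}{c+\mathbb EN_j/d}\le\varepsilon\Big(1+\frac2c\Big)+\frac1{n_j}.$$
Let $a=\varepsilon^{1/3}<1/7$ and $c=1/a$. Take $n_0=\lceil\varepsilon^{-2}\rceil$ and $\ell_j=\lceil an_{j-1}\rceil$, with $J$ as large as possible. The right-hand side is then at most $\varepsilon(1+3a)$.

Since $a\le\ell_j/n_{j-1}\le2a$, we have $f_j\ge a/2$ and $f_j\ge(1-2a)\log(n_j/n_{j-1})$. The first inequality gives $c=a^2/\varepsilon\le2af_j/\varepsilon$. Therefore
$$\frac{\mathbb EN_j}d\ge\frac{(1-3a)f_j}\varepsilon-c\ge\frac{(1-5a)f_j}{\varepsilon}\ge\frac{1-7a}\varepsilon\log\frac{n_j}{n_{j-1}}.$$
Summing over $j$, with $n_J\ge n/2$ and $n_0\le2/\varepsilon^2$, proves item 1.

*Item 2.* Take $c=1$ and $n_j=2^j\lceil1/\varepsilon\rceil$, with $J$ as large as possible. Then $f_j=1/2$ and $J\ge\log(\varepsilon n/4)$.

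A Gaussian vector $z$ whose covariance has trace $v>0$ satisfies $\mathbb Ee^{-u\|z\|^2}\le(1+2uv)^{-1/2}$ for all $u>0$, whatever its mean. Taking $u=15/v$ gives
$$\mathbb P(\|z\|^2<v/30)\le\sqrt{e/31}<0.3.$$
Consider the four events
$$\|z_j\|^2\ge V_j/30,\qquad\|z_j\|^2\le\varepsilon\min L_{dn_j},\qquad\min L_{dn_j}\le15s_j^2d\ell_j,\qquad N_j\le5\,\mathbb EN_j.$$
They fail with probabilities at most $0.3$, $0.25$, $0.2$ and $0.2$, the last two by Markov's inequality. So they hold together with positive probability. On their intersection, (18) gives
$$\frac1{2(1+5\,\mathbb EN_j/d)}\le451\,\varepsilon.$$
Since $\varepsilon\le1/2000$, this implies $\mathbb EN_j\ge10^{-4}d/\varepsilon$. Summing over the $J$ phases proves item 2. ∎
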